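# MULTIROUTE FLOW FROM A SINGLE SOURCE IN AN UNDIRECTED NETWORK

Claude

*Autonomous unpublished manuscript*

**Introduction.** We consider the following variant of the problem solved by Ford and Fulkerson **(6)**.

*One city ships to k others over an undirected network with given capacities. As a protection against breakdown, every consignment is sent h times over, along h disjoint chains. How does the greatest total shipment ν compare with the least capacity τ whose removal makes all such shipment impossible?*

For h = 1 the minimal cut theorem gives τ = ν. For h ≥ 2 equality fails, and the sinks can no longer be merged into one. Flows of this kind were introduced by Kishimoto **(9)**, and Bruhn et al. **(2)** treated several sinks when all capacities are equal. For arbitrary capacities and arbitrary h, the closest earlier work is that of Kolman and Scheideler **(10)**. They approximate τ within a factor O(h⁷4ʰ log²k) and deduce an approximate duality theorem.

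For h = 2, the earlier bounds on τ/ν known to me grow at least logarithmically **(1; 3; 8)**. Those papers also treat unrelated source-sink pairs, as do **(5; 11)**. Here the source is always common and the network is always undirected.

In §1 we prove that τ = O(h³ log 2k)ν when the chains are required to be arc-disjoint, and τ = O(h⁴ log 2k)ν when they are required to be vertex-disjoint. In §2 we specialize to two arc-disjoint chains and obtain τ ≤ 4ν, whatever the number of sinks. In §3 we show that for every h ≥ 3 the ratio can be of order at least h log k. Thus, for arc-disjoint chains and fixed h, the worst ratio τ/ν is

- equal to 1 for h = 1,
- between 2 and 4 for h = 2,
- of exact order log k for every h ≥ 3.

The last statement also holds for vertex-disjoint chains. We do not determine the best power of h.

**1. The minimal cut theorem for h routes.** A *network* is a finite undirected graph without loops, possibly with parallel arcs, having a *source* a and *sinks* b₁, …, b_k different from a. Capacities are positive and may be infinite. We use two models.

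In the *arc model*, each arc has a capacity. An *h-route* consists of h arc-disjoint chains joining a to one and the same sink.

In the *vertex model*, the vertices other than the source and sinks also have capacities, and the chains of an h-route must in addition have no common vertex except their ends. In either model a chain may pass through other sinks.

An *h-flow* assigns non-negative numbers to the h-routes so that the total on the routes using any arc or vertex is at most its capacity. Let ν be the greatest possible sum of these numbers. (Some authors call hν the value.) An *h-disconnecting set* is a set of arcs, or of arcs and capacitated vertices, meeting every h-route. Let τ be the least total capacity of such a set.

THEOREM 1. *In every undirected network with one source and k sinks, and for every h ≥ 2,*

$$\nu\le\tau\le 16\,m\,h^3\log_2(8k)\;\nu ,$$

*where m = 1 in the arc model and m = h in the vertex model.*

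*Proof.* The first inequality holds because every h-route meets every h-disconnecting set. For the second we may assume that ν is finite and that every sink has an h-route. Put q = h − 1.

We treat both models together, using a set of *points* and a family of sets of points called *links*.

- In the arc model, the points are the vertices. The links are the arcs, together with a one-point link for each sink.
- In the vertex model, the points are the ends of arcs, those at the source being merged into one point a. Each arc gives the link consisting of its two ends. Each vertex other than the source gives the link consisting of the arc-ends at it.

In both cases a is a point, each link e has a capacity c(e), and each sink b is a link of infinite capacity not containing a. A chain to b is now a sequence of distinct links in which consecutive links meet, the first contains a, and the last meets b. An h-route consists of h such chains with no common link. The minimal chains are those of the original network, so ν and τ are unchanged.

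A link *crosses* a set S of points if it meets both S and its complement. If b ⊆ S, a ∉ S, and at most q links cross S, then b has no h-route.

By linear programming duality there are lengths x(e) ≥ 0, zero on links of infinite capacity, such that every h-route has total length at least h and

$$W=\sum_e c(e)x(e)=h\nu .$$

Here and below ∞·0 = 0.

LEMMA 1. *For each sink b there is a finite union Λ of intervals, of measure 1, and there are step functions L(r), D(r) on Λ with the following properties.*

(i) *L(r) is a set of points, increasing with r, with b ⊆ L(r) and a ∉ L(r).*

(ii) *D(r) is a set of links of finite capacity crossing L(r), and at most q other links cross L(r).*

(iii) *Each link e belongs to D(r) for a set of r of measure at most x(e).*

Identify the points of b, and send h units from b to a at least cost, each link e carrying at most one unit at cost x(e). There is an integral optimum, so the cost is at least h. The duality theorem for minimum cost flow gives a function π on the points, zero on b, such that

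$$h\,\pi(a)-\sum_e\max\{0,\ \pi^+(e)-\pi^-(e)-x(e)\}\ \ge\ h .$$

Here π⁺(e) and π⁻(e) are the greatest and least values of π on e.

For 0 ≤ r < π(a), let L(r) be the set where π ≤ r. Let D(r) consist of the links e crossing L(r) for which r < π⁻(e) + x(e), and let n(r) count the other crossing links. The displayed inequality gives ∫(h − n(r)) dr ≥ h. The integrand is at most h, and is positive only when n(r) ≤ q. Hence n(r) ≤ q on a set of measure at least 1, within which we choose Λ. This proves the lemma.

We call the members of Λ the *levels* of b. Deleting any one D(r) destroys all h-routes to b. As in the method of **(7)**, we shall charge such a deletion to the part of W that it encloses. However, up to q links still lead out of the enclosed region, and routes to other sinks can pass through it. We must therefore limit the number of times that a region has to be cut again. The next lemma does this.

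Let N be a finite directed graph without loops or parallel arrows. Suppose it has disjoint sets I of *entries* and O of *exits*, no arrow entering an entry or leaving an exit. Let Y be the matrix with a separate indeterminate in position (u, v) for each arrow uv, and zeros elsewhere. Define dim N to be the transcendence degree, over the rationals, of the algebra R(N) generated by the elements in rows I and columns O of (1 − Y)⁻¹. Plainly dim N ≤ |I||O|.

LEMMA 2. *If N′ arises from N by deleting nodes and arrows, then dim N′ ≤ dim N. If no entry or exit is deleted and equality holds, then for all P ⊆ I and Q ⊆ O the greatest number of node-disjoint paths from P to Q is the same in N′ as in N.*

Since det(1 − Y) has constant term 1, we may substitute zero for the indeterminates of all arrows that disappear. This maps R(N) homomorphically onto an integral domain containing R(N′), and equal to R(N′) if no entry or exit is deleted. Elements with algebraically independent images are algebraically independent, so dim N′ ≤ dim N.

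The inequality is strict if the kernel contains some f ≠ 0. Indeed, suppose y₁, …, y_t have independent images. A polynomial relation among f, y₁, …, y_t of least degree in f would have a non-zero part free of f, and would map to a relation among those images. Hence f, y₁, …, y_t are independent.

It remains to recall the determinantal test for disjoint paths (see **(4; 12)**). If |P| = |Q|, Jacobi's identity expresses the minor of (1 − Y)⁻¹ on rows P and columns Q as ±Δ/det(1 − Y), where Δ is the minor of 1 − Y omitting rows Q and columns P. The terms of Δ correspond to the bijections from the nodes outside Q to the nodes outside P which fix each node or move it along an arrow. Distinct bijections give distinct monomials. Such a bijection exists exactly when there are |P| disjoint paths from P to Q.

Consequently, if the greatest number of disjoint paths between some two sets falls, a non-zero minor lies in the kernel. This proves the lemma.

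Links will be deleted as the proof proceeds. Write d(S) for the number of surviving links crossing S, and d_D(S) for the number of these not in D. The standard inequality

$$d(S\setminus B)+d(B\setminus S)\le d(S)+d(B)\tag{1}$$

is verified one link at a time.

A *system of cells* is a family of disjoint sets B of points, each with a ∉ B and d(B) ≤ q. Let X be the set of points in no cell, and E(X) the set of all links contained in X. The surviving links crossing a cell are its *legs*, and those contained in it are its *inner links*.

For each cell B we form a directed graph N(B). It has m entries and one exit for each leg, and one further node for each inner link. An arrow goes from an entry or inner node to a different inner node, or to an exit, whenever the corresponding links share a point of B. Put

$$\Psi=\sum_B\bigl(d(B)+\dim N(B)\bigr).$$

Each cell contributes at most q + mq² ≤ 2mq². By Lemma 2, deleting links never increases the integer Ψ.

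LEMMA 3. *Let b be a sink not contained in a cell, let S ⊇ b, and let D be a set of links of finite capacity whose deletion would not lower Ψ. Then there is a set S′ ⊇ b with*

$$S'\cap X=S\cap X,\qquad d_{D\cap E(X)}(S')\le d_D(S).$$

The hypothesis implies that D contains no leg. Fix a cell B. Let P consist of the entries of its legs contained in S, and Q of the exits of its legs disjoint from S. Let n_B count its inner links that cross S and are not in D.

After deletion of D, every path from P to Q in N(B) would use one of these n_B links. By Lemma 2, there are at most n_B disjoint paths even before the deletion. Menger's theorem gives a set Z_B of at most n_B nodes meeting all paths from P to Q.

Let A_B be the set of points of B lying on links whose entry or inner node can be reached from P∖Z_B while avoiding Z_B. Then:

- an inner link outside Z_B does not cross A_B;
- a leg having an entry in P∖Z_B has all its points of B in A_B;
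- a leg whose exit lies in Q∖Z_B has no point in A_B.

Let S′ be the union of S ∩ X and all the sets A_B. Consider a surviving link outside D ∩ E(X) that crosses S′. Either it is represented in some Z_B, or it is not an inner link and was already counted in d_D(S). Since |Z_B| ≤ n_B, the required inequality follows.

It remains to keep b inside S′. The link b is a leg of every cell it meets. In the arc model it is a single point, and so meets none. In the vertex model, it suffices that one of its h entries lie outside Z_B. Now |Q| ≤ q, and Q itself meets all paths from P to Q. We may therefore choose Z_B with at most q nodes, and then b ⊆ S′. This proves the lemma.

LEMMA 4. *If a ∉ S and d(S) ≤ q, the system of cells can be changed so that X becomes X∖S and Ψ increases by at most 4mq².*

As long as some cell B meets S and satisfies d(S∖B) ≤ d(S), replace S by S∖B. This does not alter S ∩ X. When it is no longer possible, (1) shows that every cell B meeting S has d(B∖S) < d(B). Replace each such B by B∖S, and make S a new cell. The new cell contributes at most 2mq².

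A leg of B∖S is either an old leg of B or an inner link of B crossing S. Suppose that t_B legs are of the second kind, so that Σt_B ≤ q. Removing their entries and exits from N(B∖S) leaves a subgraph of N(B). This removal takes away at most 2mqt_B generators of the algebra and leaves the other generators unchanged. Hence

$$\dim N(B\setminus S)\le\dim N(B)+2mq\,t_B .$$

Summing over the cells proves the lemma.

We now construct the disconnecting set. Call a sink *live* while it has an h-route of surviving links. A live sink is not contained in any cell. We maintain a number γ and, for every live sink b and each of its retained levels r, a pair (D, S) satisfying

$$D\subseteq D(r),\quad c(D)\le\gamma,\quad b\subseteq S,\quad S\cap X=L(r)\cap X,\quad d_D(S)\le q.\tag{2}$$

Since a ∈ X∖L(r), deleting D would leave b without an h-route. Conditions (2) persist when links are deleted or X shrinks.

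At the outset there are no cells, γ = 4W, and (D, S) = (D(r), L(r)). Discard the levels with c(D) > 4W. By (iii) they have measure at most 1/4 for each sink.

There follow s = ⌈log₂k⌉ + 2 stages. In each stage we repeat the following instructions until told to stop.

(A) If deleting one of the sets D would lower Ψ, delete that set and start again.

(B) Otherwise, use Lemma 3 to replace every pair (D, S) by (D ∩ E(X), S′). Call a level *dear* if now c(D) > γ/2. If the dear levels of some live sink have measure at least 1/(2s), choose one of them with L(r) largest. Delete its D, apply Lemma 4 to its S, and start again.

(C) If there is no such sink, discard all dear levels, halve γ, and stop the stage.

All three instructions preserve (2). Every deletion reduces the number of live sinks, so the process terminates.

To estimate its cost, put K = 4s(4mq² + 1) and

$$\Phi=\gamma\Psi+K\sum_{e\in E(X)}c(e)x(e).$$

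Initially Φ = KW. Always Φ ≥ 0, and halving γ does not increase Φ. Each deletion costs at most γ, so it suffices to show that each lowers Φ by at least γ. This is immediate in (A).

In (B), consider the sets D belonging to all the dear levels of the chosen sink. Each of their links lies in X. By (i), (ii) and the choice of r, it also meets L(r), and hence S. All these links therefore leave E(X). By (iii), the sum of c(e)x(e) over them is at least the integral of c(D) over the dear levels, which is at least γ/(4s). Thus Φ falls by at least

$$K\gamma/(4s)-4mq^2\gamma=\gamma .$$

The s stages consequently cost at most KW. At their end γ ≤ W/k, and each live sink has lost levels of measure at most 1/4 + 1/2. Choose a remaining level for each live sink and delete its D, at a further cost of at most W. No h-route survives, and so

$$\tau\le (K+1)W\le 16\,s\,m\,h^2\,W\le16\,m\,h^3\log_2(8k)\;\nu .$$

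This completes the proof of Theorem 1.

The dimensions never have to be computed. One may simply attempt the construction of Lemma 3, which requires one ordinary maximal flow for each cell. If the attempt fails, deleting D lowers Ψ, and (A) applies.

**2. A computing procedure for two routes.** For two arc-disjoint chains the number of sinks drops out altogether.

THEOREM 2. *In the arc model, with h = 2, one source and any number of sinks, τ ≤ 4ν.*

The marking process below is the one devised by Suurballe and Tarjan **(13)** for finding shortest pairs of disjoint paths, and Lemma 5 is theirs. We include a short proof. The further observation needed here is that stopping the process at a random time produces a cheap cut.

*Proof.* We may suppose the network connected and ν finite. By duality choose lengths ℓ(e) ≥ 0 with Σc(e)ℓ(e) = ν such that every 2-route has length at least 1. Let ρ(v) be the distance from a to v, and let T be a tree of shortest chains from a.

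Replace each arc by two opposite arrows. The arrows of T directed away from a are the *tree arrows*. To an arrow from u to v along the arc e, assign the *delay*

$$\ell(e)+\rho(u)-\rho(v).$$

This lies between 0 and 2ℓ(e), and vanishes for tree arrows.

Vertices are now marked in the course of time, beginning with a at time 0. The *blocks* at any moment are the components left when the marked vertices are removed from T. An arc *opens* when its ends first fail to lie in a common block. An arrow other than a tree arrow *falls due* when its delay has elapsed since its arc opened. Its head is then marked, unless it is marked already. Simultaneous events are handled one at a time.

LEMMA 5. *A vertex v ≠ a marked at time z is joined to a by two arc-disjoint chains of total length at most z + 2ρ(v).*

Put v₀ = v. Given v_j ≠ a, let α_j be the arrow that caused it to be marked, and u_j the tail of that arrow. Let v_{j+1} be the vertex whose marking opened the arc of α_j. Then v_{j+1} was marked before v_j, and lies on the chain of T joining u_j and v_j. The sequence ends at a, and the delays of the α_j add up to z.

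We claim that the tree arrows and the α_j contain two directed paths from a to v with no common arrow. Otherwise some set U with v ∈ U and a ∉ U is entered by at most one of these arrows. Every component of the subgraph of T induced on U is entered by a tree arrow. Hence this subgraph is connected, and no α_j enters U. It follows that v_j ∈ U implies u_j ∈ U, and then v_{j+1} ∈ U. This leads to a ∈ U, a contradiction.

The two paths have total delay at most z, and hence total length at most z + 2ρ(v). Cancelling opposite arrows and discarding circuits gives the required chains. This proves the lemma.

Choose z uniformly in [0, 1), and carry out all events up to and including time z. Delete

- every open arc having a non-tree arrow that has not yet fallen due, and
- every arc leaving the set of vertices with ρ(v) < (1 − z)/2.

Each rule deletes an arc e with probability at most 2ℓ(e). The expected cost is therefore at most 4ν.

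A sink b with ρ(b) ≥ (1 − z)/2 is now separated from a. Any other sink is unmarked, since Lemma 5 would otherwise give it a 2-route of length less than 1. It thus lies in a block. Every arc leaving that block is open. No non-tree arrow entering the block has fallen due, for its head is unmarked, and so the arcs of all these arrows have been deleted. Only one tree arrow enters the block. At most one arc therefore joins the block to the rest of the network, and b has no 2-route.

Every z thus gives a 2-disconnecting set, and some z gives one of capacity at most 4ν. This proves Theorem 2.

To find such a z, run the process once and compare the sets obtained; each rule deletes each arc during a single interval of time. The constant 4 cannot be replaced by anything below 2. If the source is joined to one sink by n ≥ 2 parallel arcs of capacity 1, then τ = n − 1 and ν = n/2.

**3. A lower bound for three or more routes.** Theorem 2 has no analogue for h ≥ 3, even in planar networks.

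THEOREM 3. *Let h ≥ 3 and k = 2ⁿ, n ≥ 1. In the arc model there is a series-parallel network with one source and k sinks for which 0 < ν < ∞ and*

$$\tau\ \ge\ \tfrac14\lfloor h/3\rfloor\,(\log_2k)\;\nu .$$

*The same inequality holds for a network, not necessarily planar, in the vertex model.*

*Proof.* Put g = ⌊h/3⌋. Let m_j = g for odd j, and m_j = 2g for even j. Take two copies, left and right, of the complete binary tree of depth n. Replace each arc from depth j − 1 to depth j by h − m_j parallel arcs on the left, and by m_j parallel arcs on the right. Give all these arcs capacity kh.

Join the two copies of each leaf by 2h parallel arcs of capacity 1, called *rungs*. Identify the two roots to form the source, and take the left leaves as sinks. The network is series-parallel.

Consider an h-route to some sink. For 1 ≤ j ≤ n, let U_j consist of both copies of the subtree rooted at the ancestor of that sink at depth j. Exactly h arcs leave U_j, so each chain uses exactly one of them. Thus m_j chains enter U_j on the right.

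Since |m_{j+1} − m_j| = g, at least g chains use a rung between entering U_j and entering U_{j+1}. At least g more rungs are used within U_n. Every h-route therefore contains at least gn rungs, and

$$\nu\le 2hk/(gn).$$

Next delete any set of capacity less than kh/2. It consists of rungs. Call a leaf *intact* if at least h of its rungs remain; more than half the leaves are intact. Descend from the root, always choosing a child more than half of whose leaves are intact. At each step the other child has at least one intact leaf, and the descent ends at an intact leaf b.

Send h units down the two copies of this descent, one on each parallel arc. At every depth from 1 to n − 1, exactly g units must change sides. Send them down the subtree of the other child to an intact leaf, across g rungs, and back up on the opposite side. Every bundle of parallel arcs has at least g members, and the subtrees used at different depths are disjoint. Finally send m_n units across the rungs at b.

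No arc carries more than one unit, so an h-route to b survives. Hence ν > 0 and τ ≥ kh/2, which gives the stated inequality.

For the vertex model, replace each vertex by h copies. Replace each arc by a new vertex of the same capacity, adjacent to all copies of its two ends. Join a new source to the copies of a, and a new sink to the copies of each old sink. Make all other capacities infinite. Every old h-route gives a new one using exactly the corresponding vertices of finite capacity, and the arcs corresponding to any new h-route contain an old one. Thus ν and τ are unchanged, and the theorem follows.
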